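# Lower Bounds on the Work of Learning a Policy from an Optimal Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Langford and Zadrozny (2005) reduce $T$-step reinforcement learning with $k$ actions to $T$ classification problems. They observe that an oracle for the optimal policy can supply $m$ examples for each problem with $O(mT^2k)$ work. We show that in the worst case no learner does substantially better.

In our setting every episode starts from the beginning, total reward lies in $[0,1]$, and a known finite class $\Pi$ contains an optimal policy, though not necessarily the oracle's. For $T$ above a constant and $|\Pi|$ above a fixed polynomial in $kT$, reaching regret $\epsilon\le 1/4$ takes $\Theta(kT^2\ln|\Pi|/\epsilon^2)$ episodes. It also takes $\Theta(kT^3\ln|\Pi|/\epsilon^2)$ oracle queries, unless the number of episodes grows by a factor $\min\{|\Pi|,k^T\}^{\Omega(1)}$. With one classifier per time step, each from a large enough class, the count $mT^2k$ is optimal up to a factor $O(1+\log_k T)$, even if polynomially more episodes are allowed.

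## 1. Introduction

**Motivation.** Langford and Zadrozny (2005) write the regret of a policy as the sum of the regrets of $T$ reward-sensitive classifiers. Their first proposal for training these classifiers (section 3.3 of their paper) uses a human as an oracle. The learner acts up to step $t$ and tries an action, and the human finishes the episode. Repeating this $m$ times for each of $k$ actions and $T$ steps costs $O(mT^2k)$.

The procedure looks wasteful, since the human works through a whole episode to evaluate one decision.

**Three Shortcuts.** There are natural ways to try to save a factor of $T$ or more:

1. Vary many actions in one episode, so that its reward says something about all of them.
2. Use the oracle's actions as labels, giving $T$ examples per episode.
3. Let a learned policy finish the episodes, paying with extra episodes instead of human effort.

**Results.** In section 2 we construct problems on which no shortcut works. The learner is arbitrary, except that it cannot restart from the middle of an episode. Total reward lies in $[0,1]$, and the given class contains a policy that is optimal after every history. Section 3 derives the following worst-case costs of regret $\epsilon$.

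| Policy class | Episodes | Oracle queries | Tight up to |
|---|---|---|---|
| Any finite class $\Pi$ | $kT^2\ln\lvert\Pi\rvert/\epsilon^2$ | $kT^3\ln\lvert\Pi\rvert/\epsilon^2$ | a constant |
| One classifier from $C$ per step, with $m\approx T^2\ln\lvert C\rvert/\epsilon^2$ | $mTk$ | $mT^2k$ | $O(1+\log_kT)$ |

The lower bounds need $T$ above a constant and classes of size at least polynomial in $kT$. The query bounds also need a cap on episodes, since with unlimited episodes no oracle is required. The cap may exceed the optimal number of episodes by a factor $\min\{|\Pi|,k^T\}^{\Omega(1)}$ in the first row, and by a polynomial in $kT$ in the second.

In the hard problems, the observations are independent of each other and of the actions, and no single action costs more than $O(\epsilon/T)$. The difficulty therefore comes from temporal credit assignment alone.

### 1.1. Past Work

The upper bounds are essentially known. The one for general classes is AggreVaTe (Ross & Bagnell, 2014) run with Exp4 (Auer et al., 2002). Ross and Bagnell list as a limitation that a trajectory yields one data point rather than $T$. Sun et al. (2017) prove a lower bound for learning from noisy estimates of an oracle's action values, but only for horizon one. Horizon-one problems give only the contextual bandit rate, of order $k\ln|\Pi|/\epsilon^2$. Our bounds exceed it by $T^2$ for episodes and $T^3$ for queries.

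Stronger assumptions make learning cheaper. If the oracle's own policy is in $\Pi$, then $O(\ln|\Pi|/\epsilon)$ demonstrations suffice at any horizon (Foster et al., 2024). Other work assumes a small class of rewards (Joshi et al., 2025), a small class of value functions (Viano et al., 2026), or linear values with resets (Amortila et al., 2022). We assume only that an optimal action can be predicted.

Bounding total reward by 1 follows Jiang and Agarwal (2018). It ensures that factors of $T$ do not come from the scale of the rewards. Two recent lower bounds with a real horizon dependence are close to ours. Ren and Xie (2026) obtain a dependence that is quadratic after this rescaling, for learning from trajectory-level outcomes. Their data are offline, so the learner cannot design its experiments. Sriraman et al. (2026) obtain a linear dependence for online imitation of a noisy expert. Our oracle is exact, and our learner also sees rewards.

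We borrow three devices. Hiding a secret in a function that typically depends only on the size of its argument comes from lower bounds for submodular optimization (Svitkina & Fleischer, 2011). Our backlog follows the queueing recursion of Lindley (1952). Truncated likelihood ratios are used in query lower bounds by Simchowitz et al. (2018).

## 2. A Lower Bound for Learning from an Oracle

### 2.1. Definitions

We use the decision processes of Langford and Zadrozny (2005). A process $D$ gives the distribution of the next reward and observation after any history and action. There are $k=|A|\ge2$ actions and $T$ steps. The regret $\rho(D,\pi)$ is the optimal expected total reward minus that of $\pi$.

**Definition 2.1** *(Oracle Problem) Let $\Pi$ be a finite class of deterministic policies. An oracle problem for $\Pi$ is a process $D$ with total reward always in $[0,1]$, together with a deterministic policy $\pi^*$. Both $\pi^*$ and some member of $\Pi$ must be optimal after every history.*

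**Definition 2.2** *(Sufficient Budget) An $(n,q)$-learner starts at most $n$ episodes, each from the empty history. At most $q$ times, whenever it likes, it may ask for $\pi^*(h)$ at a history $h$ of its choice. It then outputs a policy that runs without the oracle. This policy may be randomized and need not lie in $\Pi$. The budget $(n,q)$ is $\epsilon$-sufficient for $\Pi$ if some $(n,q)$-learner has expected regret at most $\epsilon$ on every oracle problem for $\Pi$.*

A budget that is insufficient for $\Pi$ is insufficient for every larger class. For a set $C$ of classifiers, $C^T$ denotes the policies that use one member of $C$ at each step.

### 2.2. The Construction

**Preparation.** Fix $0<\epsilon\le1/4$ and $\kappa\ge1$. The parameter $\kappa$ is the factor of extra episodes that the learner will be allowed. Put

$$p=\frac1{\kappa kT^2},\qquad \beta=\log_k\frac1p,\qquad w=8\lceil4\beta\rceil,\qquad b=\Big\lfloor\frac T{2w}\Big\rfloor,\qquad W=bw .$$

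Let $N$ be an integer, and assume

$$T\ge80\beta,\qquad N\ge(\kappa kT)^{10}. \tag{1}$$

Since $\beta>1$, we have $w\le40\beta$, $b\ge1$, $T/4\le W\le T/2$, $k^{-w/32}\le p$ and $\ln N\ge50$.

Divide steps $1,\dots,W$ into *blocks* $1,\dots,b$ of length $w$. Steps $W+1,\dots,2W$ form the *tail*, which has index 0. The blocks and the tail are called *segments*, and $w_j$ is the length of segment $j$. Actions after step $2W$ have no effect.

Choose $B\in\{1,b\}$. There are *secrets* $\theta_0,\dots,\theta_B\in\{1,\dots,N\}$, and segment $j$ uses secret number $\sigma(j)$. The tail has $\sigma(0)=0$. Block $j$ has $\sigma(j)=1$ if $B=1$, and $\sigma(j)=j$ if $B=b$.

**Observations and Policies.** The observation at step $t$ is $(t,u_t,x_t)$. Here $u_t$ is uniform on a large finite set $U$ and $x_t$ is uniform on $A^N$. They are independent of each other and of the past.

The oracle plays $e_t=g(u_t)$ for an unknown function $g:U\to A$. Let $C=\{c_1,\dots,c_N\}$, where $c_\alpha$ plays $x_t(\alpha)$. The policy $\pi_\theta$ uses $c_{\theta_{\sigma(j)}}$ on segment $j$ and $c_{\theta_0}$ after step $2W$. The class is $\Pi=\{\pi_\theta\}\subseteq C^T$.

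**Rewards.** A step $t$ in segment $j$ is a *deviation* if $a_t\ne e_t$. A deviation is a *mistake* if also $a_t\ne x_t(\theta_{\sigma(j)})$.

Each segment has two counters, $d$ and $\ell$, which start at zero. At a deviation, increase $d$ by one. If the deviation is a mistake, then also set

$$\ell\leftarrow\min\{\ell+4,\;d\}.$$

Let $d_j$ and $\ell_j$ be the final values. The *backlog* and the *score* of the segment are

$$R_j=d_j-\ell_j,\qquad S_j=\min\{1,\,8\ell_j/w_j\}.$$

A segment is *guided* if $d_j<w_j/4$. Let $J$ be the first guided block, with $J=b+1$ if there is none. The loss of the episode is

$$L=\frac1b\Big[\sum_{1\le j<J}S_j+\mathbf 1(J\le b)\big(S_J+(1-S_J)S_0\big)\Big]\in[0,1]. \tag{2}$$

The only reward comes after the last action. It is Bernoulli with mean $3/4-2\epsilon L$, which lies in $[1/4,3/4]$. Call this process $D_{\theta,g}$.

**Discussion.** If the loss simply counted mistakes, then deviating at every step would make the mean reward depend on $\theta$ by about $\sqrt T\cdot\epsilon/T$. This is the signal that the first shortcut hopes to use. The construction suppresses it in three ways.

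1. The counter $\ell$ keeps catching up with $d$. A lucky guess saves one unit, and later mistakes take it back. Typically only the last few deviations leave a trace.
2. An unguided block almost always has score 1, and blocks after $J$ do not count. So at most one block per episode is informative.
3. An unguided tail almost always has score 1, which erases $S_J$ from (2). So an informative episode needs $\Omega(T)$ oracle queries.

### 2.3. Analysis

We first check that the construction satisfies Definition 2.1.

**Lemma 2.3** *(Two Optimal Policies) In $D_{\theta,g}$, both the oracle and $\pi_\theta$ are optimal after every history. Every policy $\pi$ has regret $2\epsilon E_\pi[L]$. No action lowers the optimal expected reward by more than $256\epsilon/T$.*

**Proof.** Let $L_t$ be the loss that results if there is no deviation after step $t$. Then $L_0=0$ and $L_T=L$.

Suppose $t$ is in block $j$. If an earlier block is guided, then $L_t=L_{t-1}$. Otherwise $bL_t$ is the sum of the earlier block scores and the current score of block $j$, whether or not block $j$ would end up guided. During the tail, $bL_t$ is a constant plus $\mathbf 1(J\le b)(1-S_J)$ times the current score of the tail.

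Scores never decrease. They change only at mistakes, and then by at most $32/w$. Hence $0\le L_t-L_{t-1}\le32/W\le128/T$, and the difference is zero unless step $t$ is a mistake. The optimal expected reward after $t$ actions is therefore $3/4-2\epsilon L_t$, and any policy that makes no further mistakes attains it. Neither the oracle nor $\pi_\theta$ ever makes a mistake. ▌

**Backlogs.** If every deviation were a mistake, segment $j$ would have the score $\bar S_j=\min\{1,8d_j/w_j\}$, which does not involve $\theta$. Define

$$Y_j=\min\{1,8R_j/w_j\}^2,\qquad Z_j=\mathbf 1(R_j>w_j/8).$$

The definitions give $\bar S_j\ge S_j$ and

$$(\bar S_j-S_j)^2\le Y_j;\qquad \text{if $j$ is unguided, then } \bar S_j=1\text{ and }1-S_j\le Z_j. \tag{3}$$

**Lemma 2.4** *(Small Backlog) Fix the actions $a_t$ and $e_t$ on segment $j$, and draw the values $x_t(\theta_{\sigma(j)})$ independently and uniformly. Then $E[Y_j]\le1280/(kw_j^2)$ and $E[Z_j]\le p$.*

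**Proof.** Each deviation changes the backlog from $R$ to $\max\{R+\xi,0\}$. The increments $\xi$ are independent, equal to $1$ with probability $1/k$ and to $-3$ otherwise. So $R_j$ is the largest sum of a suffix of the increments, with the empty suffix allowed.

Let $z=3k/4$. Then $E[z^\xi]=3/4+(1-1/k)z^{-3}\le1$. Apply the maximal inequality for nonnegative supermartingales to the increments in reverse order. This gives $\Pr(R_j\ge r)\le z^{-r}$, and so

$$E[R_j^2]\le\sum_{r\ge1}(2r-1)z^{-r}=\frac{z+1}{(z-1)^2}\le\frac{5k/4}{(k/4)^2}=\frac{20}k .$$

The first claim follows. Since $z\ge\sqrt k$, we also have $E[Z_j]\le k^{-w_j/16}\le p$. ▌

**The Ideal Game.** Fix an $(n,q)$-learner. We may assume that it completes exactly $n$ episodes. Add a test episode, numbered $n+1$, in which its output policy runs without queries. Draw $\theta$ and $g$ uniformly.

In the *ideal game*, each $e_t$ is a fresh uniform action. The learner may spend a query to see $e_t$ before acting, and it sees $e_t$ for free afterwards. It answers its own queries about unobserved points of $U$ at random.

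Sampling $g$ lazily couples the real game to the ideal game. They agree unless some $u_t$ has appeared in an earlier observation or query. This has probability at most $(n+1)T((n+1)T+q)/|U|$, which we make at most $0.1$ by the choice of $U$. From now on, $\Pr$ and $E$ refer to the ideal game.

**Lemma 2.5** *(Guidance Needs Queries) In any episode, the probability that segment $j$ is guided while fewer than $w_j/8$ of its steps are queried is at most $p$.*

**Proof.** On this event, more than $5w_j/8$ unqueried steps have $a_t=e_t$. Each unqueried step matches with conditional probability $1/k$, so the number of such matches is stochastically dominated by a Binomial$(w_j,1/k)$ variable. By the Chernoff bound, the probability is at most $\exp(-w_j\,\mathrm{kl}(5/8,1/k))$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

The function $\mathrm{kl}(5/8,u)+\frac1{32}\ln u$ has derivative $-\frac{19}{32u}+\frac{12}{32(1-u)}$, which is negative on $(0,1/2]$. The function is positive at $u=1/2$ by Pinsker's inequality. So the probability is at most $k^{-w_j/32}\le p$. ▌

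**Hidden Secrets.** Lemma 2.4 concerns actions chosen without knowledge of the secret. We need it to remain true for a learner with partial knowledge.

For $i\in\{0,\dots,B\}$, let $L^i$ be the loss (2) with $\bar S_j$ in place of $S_j$ whenever $\sigma(j)=i$. Let $E^i$ denote expectation in the game whose rewards use $L^i$. The index $J$ depends only on deviations, so $L^i$ does not involve $\theta_i$. In that game $\theta_i$ is therefore jointly independent of the other secrets, the learner's random seed and all the episodes.

Let $\Lambda^i_s$ be the product, over the first $s$ episodes, of the probability of the observed reward under $L$ divided by its probability under $L^i$. The two games differ only in their rewards. So $\Lambda^i_s$ is their likelihood ratio, including $\theta$ and everything that happens before the reward of episode $s+1$. Define

$$G^i_s=\{\Lambda^i_r\le\sqrt N\text{ for all }r<s\},\qquad H^i_s=G^i_s\cap G^0_s .$$

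Informally, $H^i_s$ says that secret $i$ and the tail's secret are both still hidden when episode $s$ begins.

**Lemma 2.6** *(Hidden Secrets Look Fresh) Fix an episode $s\le n+1$ and a segment $j$, and let $i=\sigma(j)$. Let $(\phi,\mu)$ be either $(Y_j,\,1280/(kw_j^2))$ or $(Z_j,\,p)$, evaluated in episode $s$. Let $F$ be an event determined by the secrets other than $\theta_i$ and by the observations, actions and oracle actions of episode $s$. Then*

$$E[\mathbf 1(H^i_s\cap F)\,\phi]\le\mu\Pr(H^i_s\cap F)+p .$$

In other words, narrowing a secret to $\sqrt N$ candidates does not help the learner design better experiments. This is the source of the factor $\ln N$.

**Proof.** Write $\phi=\phi(v,y(\theta_i))$. Here $v$ lists $(a_t,e_t)$ on the segment, and $y(\alpha)$ lists $x_t(\alpha)$ on the segment.

Let $\omega(\alpha)$ be the value of $\frac1N\Lambda^i_{s-1}\mathbf 1(H^i_s)$ when $\theta_i$ is set to $\alpha$. These weights are determined by the other secrets and the first $s-1$ episodes. They satisfy $\omega(\alpha)\le N^{-1/2}$ and $E^i[\sum_\alpha\omega(\alpha)]\le1$. Changing measure and averaging over $\theta_i$ gives

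$$E[\mathbf 1(H^i_s\cap F)(\phi-\mu)]=E^i[\mathbf 1(F)X_v],\qquad X_v=\sum_\alpha\omega(\alpha)\big(\phi(v,y(\alpha))-\mu\big).$$

The right side is at most $E^i[\max\{0,\max_{v'}X_{v'}\}]$, where $v'$ ranges over all $k^{2w_j}\le k^T$ possible lists.

Condition on the weights. The vectors $y(1),\dots,y(N)$ are independent and uniform. For fixed $v'$, the terms of $X_{v'}$ are therefore independent. They lie in intervals of lengths $\omega(\alpha)$ and have nonpositive means by Lemma 2.4. Hoeffding's lemma and the usual bound on a maximum of subgaussian variables show that the conditional expectation of the maximum is at most

$$\sqrt{\tfrac12\ln(k^T+1)\textstyle\sum_\alpha\omega(\alpha)^2}\;\le\;\sqrt{kTN^{-1/2}\textstyle\sum_\alpha\omega(\alpha)} .$$

By Jensen's inequality and (1), its expectation is at most $\sqrt{kT}\,N^{-1/4}\le p$. ▌

**Theorem 2.7** *(Oracle Work) Let $0<\epsilon\le1/4$ and $\kappa\ge1$, assume (1), and let $B\in\{1,b\}$. Put*

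$$n_0=10^{-10}\,\frac{kT^2B\ln N}{\epsilon^2}.$$

*If $n\le\kappa n_0$ and $\min\{n,q/T\}\le n_0$, then $(n,q)$ is not $\epsilon$-sufficient for the class $\Pi$ above. This class satisfies $\Pi\subseteq C^T$, $|C|=N$ and $|\Pi|=N^{B+1}$.*

**Proof.** We count the informative episodes, bound what they reveal, and then evaluate the test episode. Note that $np\le n_0/(kT^2)$.

*Step 1: few episodes are informative.* Call an episode *exposed* if its tail is guided or $S_0<1$. Let

$$\nu=\sum_{s\le n}\Pr(G^0_s\text{ holds and episode $s$ is exposed}).$$

By (3), an exposed episode has a guided tail or has $Z_0=1$. At most $8q/W\le32q/T$ episodes have $W/8$ or more queries in the tail. By Lemma 2.5, the other guided tails contribute at most $np$ to $\nu$. By Lemma 2.6, the event $Z_0=1$ contributes at most $2np$. Therefore

$$\nu\le\min\{n,\;32q/T+3np\}\le35n_0 .$$

*Step 2: each episode reveals little.* Let

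$$V_i=\sum_{s\le n}E[\mathbf 1(H^i_s)(L^i-L)^2],$$

with the losses evaluated in episode $s$. For $i\ge1$, equation (2) gives

$$b(L^i-L)=\sum_{j:\sigma(j)=i}(\bar S_j-S_j)\big[\mathbf 1(j<J)+\mathbf 1(j=J)(1-S_0)\big].$$

Blocks before $J$ are unguided. So by (3) and the Cauchy–Schwarz inequality,

$$(L^i-L)^2\le\sum_{j:\sigma(j)=i}\Big[\frac2bZ_j+\frac2{b^2}Y_j\,\mathbf 1(J=j,\,S_0<1)\Big].$$

The events $\{J=j,\,S_0<1\}$ do not involve $\theta_i$, so Lemma 2.6 applies to every term. These events are disjoint, and each implies that the episode is exposed. Summing over $i$, $j$ and $s$, and using $W\ge T/4$,

$$\sum_{i\ge1}V_i\le6np+\frac{2560\,\nu}{kW^2}\le1.5\cdot10^6\,\frac{n_0}{kT^2}.$$

For the tail's secret, (2) and (3) give $(L^0-L)^2\le b^{-2}[Z_0+Y_0\mathbf 1(\text{tail guided})]$. Whether the tail is guided does not involve $\theta_0$. So Lemma 2.6 gives

$$V_0\le\frac1{b^2}\Big(3np+\frac{1280\,\nu}{kW^2}\Big)\le\frac{1.5\cdot10^6}{b^2}\,\frac{n_0}{kT^2}.$$

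Substituting $n_0$ and using $B\le b$, we obtain

$$24\epsilon^2V_0\le0.004\ln N,\qquad\frac1B\sum_{i\ge1}24\epsilon^2V_i\le0.004\ln N. \tag{4}$$

*Step 3: most secrets stay hidden.* Fix $i$, and let $\tau$ be the number of $s\le n$ for which $H^i_s$ holds. The events $H^i_s$ decrease with $s$. Each is determined by $\theta$ and the episodes before $s$. So $\tau$ is a bounded stopping time for the filtration that includes $\theta$.

For $u,u'\in[1/4,3/4]$ we have $\mathrm{kl}(u,u')\le6(u-u')^2$. Summing the expected increments of $\ln\Lambda^i$ gives $E[\ln\Lambda^i_\tau]\le24\epsilon^2V_i$. The negative part of $\ln\Lambda^i_\tau$ is at most $1/\Lambda^i_\tau$, which has expectation 1. Hence

$$\Pr(\Lambda^i_\tau>\sqrt N)\le\frac{2(24\epsilon^2V_i+1)}{\ln N}. \tag{5}$$

For $i=0$, the event in (5) occurs whenever $G^0_{n+1}$ fails. For $i\ge1$, it occurs whenever $G^0_{n+1}$ holds and $G^i_{n+1}$ fails. By (4) and $\ln N\ge50$, the right side of (5) is at most $0.05$ for $i=0$, and at most $0.05$ on average over $i\ge1$. Every secret $i\ge1$ serves the same number of blocks, so

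$$\frac1b\sum_{j=1}^b\Pr\big(H^{\sigma(j)}_{n+1}\text{ fails}\big)\le0.1 .$$

*Step 4: the output policy is poor.* The test episode has no queries. By Lemma 2.5, all its blocks are unguided except with probability $bp$. In that case (2) and (3) give $L\ge1-\frac1b\sum_{j\ge1}Z_j$. By Lemma 2.6,

$$E[Z_j]\le\Pr\big(H^{\sigma(j)}_{n+1}\text{ fails}\big)+2p .$$

Thus $E[L]\ge0.9-(b+2)p\ge0.8$ in the test episode of the ideal game. In the real game the expected loss is at least $0.7$.

By Lemma 2.3, the expected regret averaged over $(\theta,g)$ is at least $1.4\epsilon$. Some fixed $(\theta,g)$ therefore gives expected regret greater than $\epsilon$. ▌

## 3. How Far the Reduction Can Be Improved

### 3.1. What suffices

The following bounds come from the known methods of section 1.1. The Appendix gives a proof for completeness.

**Proposition 3.1** *(Sufficient Work)*

1. *For any class $\Pi$, the budget $(n,nT)$ is $\epsilon$-sufficient when $n=\lceil2kT^2\ln|\Pi|/\epsilon^2\rceil$.*
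2. *For $C^T$, the budget $(mTk,\,mT^2k)$ is $\epsilon$-sufficient when $m=\lceil2T^2\ln|C|/\epsilon^2\rceil$. It is attained by training the classifiers from first to last.*

### 3.2. General policy classes

**Corollary 3.2** *(Tight Bounds) There is an absolute constant $c>0$ with the following property. Let $T\ge4096$, $M\ge(2kT)^{40}$ and $0<\epsilon\le1/4$, and put $n_1=ckT^2\ln M/\epsilon^2$. Suppose $(n,q)$ is $\epsilon$-sufficient for every class of at most $M$ policies. Then $n>n_1$, and*

$$q>Tn_1\qquad\text{or}\qquad n>n_1\min\{M^{1/40},\,k^{T/160}\}.$$

**Proof.** Apply Theorem 2.7 with $B=1$, $N=\lfloor\sqrt M\rfloor$ and $\kappa=\min\{M^{1/40},k^{T/160}\}$. We have $80\beta\le T/2+80(1+2\log_2T)\le T$. Also $N\ge\sqrt M/2\ge(\kappa kT)^{10}$, so (1) holds. Finally, $\ln N\ge\frac13\ln M$. ▌

Both counts in the first part of Proposition 3.1 are thus optimal up to a constant.

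The second alternative in the corollary cannot be removed, although its exponents could be improved. With no oracle at all, a learner can test every policy in $O(M\ln M/\epsilon^2)$ episodes. It can also act at random and use importance weights, in $O(k^T\ln M/\epsilon^2)$ episodes (Kearns et al., 2000).

### 3.3. One classifier per time step

**Corollary 3.3** *(The Count $mT^2k$) There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1/4$ and $\kappa\ge1$, assume (1), and put $m=\lceil2T^2\ln N/\epsilon^2\rceil$. Suppose $(n,q)$ is $\epsilon$-sufficient for $C^T$ whenever $|C|=N$. Then $n>c\,mTk/\beta$, and*

$$q>c\,mT^2k/\beta\qquad\text{or}\qquad n>\kappa\,c\,mTk/\beta .$$

**Proof.** Apply Theorem 2.7 with $B=b\ge T/(160\beta)$, and use $m\le3T^2\ln N/\epsilon^2$. ▌

If $\kappa$ is any fixed power of $kT$, then $\beta=O(1+\log_kT)$. So a learner with polynomially more episodes saves at most this factor in oracle work over first-to-last training. When $k\ge T^{\delta}$ for a fixed $\delta>0$, it saves at most a constant.

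## 4. Discussion

The reduction of Langford and Zadrozny isolates $T$ prediction problems and leaves open the cost of assigning credit to actions. We have determined that cost in a favorable case, where an optimal oracle is available and an optimal action is always predictable. In the worst case, evaluating one decision per episode is already optimal.

The result also separates predicting *an* optimal action from predicting *the oracle's* action. When the second is possible, $O(\ln|\Pi|/\epsilon)$ episodes suffice. When only the first is possible, the cost is larger by a factor of order $kT^2/\epsilon$.

Exact ties between actions are not essential. Take $\epsilon\le1/8$ and any $0<\delta\le1/4$, and subtract a further $\delta/T$ from the mean reward at each deviation. The oracle becomes the only optimal policy, and $\pi_\theta$ has regret at most $\delta$. The new term does not involve $\theta$, and the means stay in $[1/4,3/4]$. So the same proof gives the same lower bound.

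Our constants are poor, and the construction uses a very large observation space. Two questions remain open. The first is whether the factor $1+\log_kT$ in section 3.3 can really be saved when there are few actions. The second is how much a learner gains from restarts in the middle of an episode. Our proof needs fresh observations for every reward, so it does not cover a generative model.

## Appendix

### A. Proof of Proposition 3.1

Let $Q(h,a)$ be the expected total reward when action $a$ is taken at history $h$ and the oracle acts afterwards. Let $\Delta(h,a)=\max_{a'}Q(h,a')-Q(h,a)$. Lemma 2.3 of Langford and Zadrozny (2005), a form of the performance difference lemma of Kakade and Langford (2002), gives for every policy $\pi$

$$\rho(D,\pi)=\sum_{t=1}^TE_\pi[\Delta(h_t,a_t)]. \tag{6}$$

Keep a distribution $P_s$ on $\Pi$, initially uniform. Write $P_s(a|h)$ for the mass of the policies that play $a$ at $h$. In episode $s$, reach a history $h_s$ by a rule specified below, draw $a_s$ from $P_s(\cdot|h_s)$, and let the oracle finish. If the total reward is $r_s$, set

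$$f_s(\pi)=\frac{(1-r_s)\mathbf 1(\pi(h_s)=a_s)}{P_s(a_s|h_s)},\qquad P_{s+1}(\pi)\propto P_s(\pi)e^{-\eta f_s(\pi)}.$$

Let $\pi^\circ\in\Pi$ be optimal after every history. The exponential weights inequality for nonnegative losses states that

$$\sum_{s=1}^n\big(E_{\pi\sim P_s}[f_s(\pi)]-f_s(\pi^\circ)\big)\le\frac{\ln|\Pi|}\eta+\frac\eta2\sum_{s=1}^nE_{\pi\sim P_s}[f_s(\pi)^2].$$

The $s$th term on the left has expectation $E[\Delta(h_s,a_s)]$. Each term of the last sum has expectation at most $k$. Optimizing $\eta$ gives

$$\frac1n\sum_{s=1}^nE[\Delta(h_s,a_s)]\le\sqrt{\frac{2k\ln|\Pi|}n}. \tag{7}$$

For part 1, reach $h_s$ by running the randomized policy $P_s(\cdot|\cdot)$ up to a uniformly random step. Output this policy for a uniformly random $s$. By (6) and (7), the expected regret is at most $T\sqrt{2k\ln|\Pi|/n}\le\epsilon$.

For part 2, take $t=1,\dots,T$ in order. Run the same procedure on $C$ for $mk$ episodes, reaching step $t$ with the classifiers already chosen. Draw the classifier for step $t$ from $P_s$ for a uniformly random $s$. By (7), the $t$th term of (6) has expectation at most $\sqrt{2\ln|C|/m}\le\epsilon/T$.

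In both parts, each episode uses at most $T$ queries. ▌
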